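# From Flat Spectra to Condensation: Reversed Two-Stage Dynamics in Transformer Training

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen and Luo (2025) describe the training of a one-layer transformer from an initialization of size $\varepsilon$ in two stages: the outer parameters condense, and then the key and query matrices collapse in rank. Their analysis requires the labels to correlate with the mean token. We show that without this correlation both the order of the stages and the rank collapse can fail. We attach to a dataset an integer $k$, its attention order, which is zero in their setting. For $k\ge2$ we prove a lower bound of order $\varepsilon^{-(4k-2)}$ on the initial plateau of the exact gradient flow. Under a non-degeneracy condition the bound is attained, and the key and query matrices settle in direction before the value matrix starts to condense. Parity of $s\ge3$ bits has order $s-2$. We then construct a task of order two on which, for an open set of token embeddings, the key and query matrices emerge with $r$ nearly equal singular values. In model dimension $d$, this occurs for $r=d-1$ with positive probability, and for $r=\Omega(d)$ with probability $1-e^{-\Omega(d)}$.

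## 1 Introduction

Small initialization tends to produce low-rank weights. For transformers, Chen and Luo [1] proposed a mechanism that is not tied to a particular task. First, the value and feed-forward matrices align with a direction $v$ while attention stays uniform. Next, the key and query matrices follow a linear system driven by a matrix $F$. They become rank one whenever the top singular value of $F$ is simple.

The direction $v$ is the normalized correlation between the label and the mean token. For tasks such as parity this correlation vanishes under every embedding of the tokens. Does the two-stage picture extend to such tasks, perhaps with a higher-order expression for $v$?

It does not. We expand the correlation between the label and the attention output around uniform attention, and let $k$ be the degree of the first nonzero term. Three regimes appear.

| Order | Initial plateau | Parameters that grow first |
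|---|---|---|
| $k=0$ (effective dynamics of [1]) | $\varepsilon^{-1}$ | outer parameters |
| $k=1$ | $\varepsilon^{-3}$ | all at once |
| $k\ge2$ | $\varepsilon^{-(4k-2)}$ | key and query |

Our contributions are the following.

1. **Plateau lower bound.** For $k\ge2$, no initialization of size $\varepsilon$ escapes before time $c\,\varepsilon^{-(4k-2)}$ (Theorem 1).
2. **Reversed stages.** We identify the escape time, including its constant, and prove that condensation comes second (Theorem 2). Order two is the threshold for this reversal (Proposition 3).
3. **Failure of rank collapse.** The key and query matrices can have a nearly flat spectrum of any rank below $d$, at every scale $\varepsilon\ll\delta\ll1$ (Theorem 3).
4. **A limit on counterexamples.** For every task of order $k\ge2$, some fastest escape direction has rank one. Barring ties, rank collapse therefore cannot fail with probability one (Proposition 4).

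## 2 Related Works

**Training dynamics of transformers.** The closest work is [1], which builds on the three-layer analysis of [2]. Its Theorem 3 bounds the limiting rank by the multiplicity of the top singular value of $F$, so a higher rank requires an exact tie. Our example is stable under perturbation of the embeddings. The sequel [3] treats Markov data and again finds condensation followed by rank-one growth of attention. For diagonal weights, and under non-degeneracy assumptions, [4] proves that the rank increases by at most one per stage. The relative speed of the attention and output layers is also studied in [5, 6]. In our setting all layers share one learning rate, and the data decide which layer leads.

**Small initialization and saddle escape.** Low-rank escape from the origin is studied for linear networks in [7, 8] and for deep ReLU networks in [9]. Homogeneous networks first align with critical points of the correlation between output and label [10]. We borrow the polar decomposition of homogeneous flows from this literature. For $k\ge2$, however, the correlation is not the leading term of the loss, and following it alone predicts the wrong exponent. Our control of the outer layers uses the usual conservation laws [11] and the idea, found in [12], that imbalance between layers bounds the convergence rate from below.

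**Information exponents and separated time scales.** The attention order is modeled on the information exponent [13] and its sequence version [14], which concern high dimension rather than vanishing initialization. Eliminating a fast readout is familiar from [15, 16], where the separation of time scales is imposed. A different fast–slow mechanism for untied attention appears in [17]. Here the readout is itself a degenerate three-layer product, and we must prove that it stays fast throughout the escape.

## 3 Preliminaries

### 3.1 Basic Notations

Vectors are columns. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the Frobenius norm, and $\sigma_1\ge\sigma_2\ge\cdots$ for singular values. The constants $c,C>0$, and those implicit in $O(\cdot)$ and $\asymp$, may depend on the data and on the normalized initialization. They never depend on $\varepsilon$, $\delta$ or time.

### 3.2 Condensation and Rank Collapse

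We evaluate the weights at a time depending on $\varepsilon$ and let $\varepsilon\to0$. A matrix $V$ *condenses* to a vector $u\neq0$ if $VV^\top/\|V\|^2\to uu^\top/|u|^2$. This is a matrix version of the columnwise notion in [1]. A matrix has *rank-one collapse* if its normalization tends to a matrix of rank one.

## 4 Theoretical Results

### 4.1 Problem Formulation

We use the one-layer model and exponential loss of [1]. As in their key-query analysis, the feed-forward activation is the identity. The softmax is kept exactly, and all five parameter blocks are trained.

The data are $n$ sequences $(x_{i1},\dots,x_{is})$ in $\mathbb R^d$ with labels $y_i=\pm1$. After a rotation, the tokens span $\mathbb R^p\subseteq\mathbb R^d$. Only the first $p$ rows of $W_Q,W_K,W_V$ receive a gradient, and we call these blocks $Q,K,V\in\mathbb R^{p\times d}$. The other rows stay $O(\varepsilon)$ and affect none of the normalized limits below. Put
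$$W=W^{[1]}\in\mathbb R^{d\times d},\qquad b=W^{[2]}\in\mathbb R^d,\qquad M=QK^\top,\qquad w=VWb .$$
The attention output at the last position and the loss are
$$h_i(M)=\frac{\sum_j \exp(x_{is}^\top Mx_{ij}/\sqrt d)\,x_{ij}}{\sum_j \exp(x_{is}^\top Mx_{ij}/\sqrt d)},\qquad 
\mathcal L=\ell(w,M)=\frac1n\sum_i \exp\big(-y_i\langle w,h_i(M)\rangle\big).$$

The parameters $\theta=(Q,K,V,W,b)$ follow $\dot\theta=-\nabla\mathcal L$ from $\theta(0)=\varepsilon\bar\theta$. The vector $\bar\theta$ is standard Gaussian and is held fixed as $\varepsilon\to0$. We write $z=(Q,K)$ and $q=\|z\|$, and let $t_\delta$ be the first time at which $q=\delta$.

**Definition 1 (Attention order).** Expand
$$g(M)=\frac1n\sum_i y_ih_i(M)=g_0+g_1(M)+g_2(M)+\cdots$$
into homogeneous polynomials. The *order* of the dataset is the least $k$ with $g_k\not\equiv0$.

We only consider finite orders. The direction of [1] is $v=g_0/|g_0|$, so that paper treats order zero.

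**Assumption 1.** The mean tokens span $\mathbb R^p$. Equivalently, $H=\frac1n\sum_ih_i(0)h_i(0)^\top\succ0$.

This holds, for instance, when the dataset contains all words of length $s$ over its vocabulary. Every positive order occurs in a standard task.

**Proposition 1 (Parity).** Let $s\ge3$, and embed two symbols as linearly independent vectors. The set of all $2^s$ words, labeled by parity, satisfies Assumption 1 and has order $s-2$.

### 4.2 Plateau and Blow-Up Dynamics

Near the origin,
$$\mathcal L\approx1-\langle w,g_k(M)\rangle+\tfrac12w^\top Hw .$$
The correlation term has degree $2k+3$ in $\theta$, which suggests an escape time of $\varepsilon^{-(2k+1)}$. For $k\ge2$ it is dominated by the quadratic term, of degree six, and the plateau is longer.

**Theorem 1 (Plateau lower bound).** Let $k\ge2$ and let Assumption 1 hold. For every $L>0$ there is $c>0$ such that, for all small $\varepsilon$ and every $\|\bar\theta\|\le L$,
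$$\|\theta(t)\|\le 2L\varepsilon\qquad\text{for all }t\le c\,\varepsilon^{-(4k-2)} .$$

Minimizing the approximate loss over $w$ gives $1-\Psi(z)$, where
$$\Psi(z)=\tfrac12\,g_k(QK^\top)^\top H^{-1}g_k(QK^\top)$$
is homogeneous of degree $4k$. This leads to effective dynamics for the key and query matrices alone:
$$\frac{d\zeta}{d\bar t}=\nabla\Psi(\zeta),\qquad \zeta(0)=\bar z,\qquad \bar t=\varepsilon^{4k-2}t. \tag{1}$$

Let $\mathbb S=\{\|z\|=1\}$. We call a critical point of a function on $\mathbb S$ *second-order* if the Hessian there is negative semidefinite.

**Proposition 2 (Blow-up).** For almost every $\bar z$, the solution of (1) blows up at a finite time $T^*>0$. Its direction converges to a second-order critical point $\omega_\infty=(Q_\infty,K_\infty)$ of $\Psi|_{\mathbb S}$, and $\Psi(\omega_\infty)>0$.

These three results are proved in Appendix A.1.

### 4.3 Reversed Two-Stage Dynamics

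To justify (1), we need the outer layers to respond in every direction.

**Definition 2 (Non-degenerate initialization).** The initialization is *non-degenerate* if $D_1=\bar V^\top\bar V-\bar W\bar W^\top$ has $p$ positive eigenvalues and $D_2=\bar W^\top\bar W-\bar b\bar b^\top$ is invertible.

This event is independent of $\bar z$. It always has positive probability, and its probability is at least $1-2e^{-d/32}$ when $d\ge36p$ (Lemma 1).

**Theorem 2 (Reversed stages).** Let $k\ge2$ and let Assumption 1 hold. For almost every non-degenerate $\bar\theta$ there is $\delta_0>0$ with the following property. Let $\varepsilon\to0$, and let $\delta=\delta(\varepsilon)\le\delta_0$ satisfy $\delta/\varepsilon\to\infty$. Then $t_\delta$ is finite for small $\varepsilon$, and at time $t_\delta$ the following hold.

1. **Escape time.** We have $\varepsilon^{4k-2}t_\delta\to T^*$ and $1-\mathcal L\asymp\delta^{4k}$.
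2. **Key-query direction.** We have $z/\delta=\omega_\infty+O(\delta^{1/2})+o(1)$.
3. **Outer scale.** We have $\|V\|\asymp\varepsilon+\delta^{2k/3}$ and $\|W\|+|b|=O(\|V\|)$. Moreover, $\sigma_j(V)\asymp\varepsilon$ for $2\le j\le p$.
4. **Late condensation.** If $\varepsilon^{3/(2k)}\ll\delta\ll1$, then $V$ condenses to $H^{-1}g_k(Q_\infty K_\infty^\top)$.

In the window $\varepsilon\ll\delta\le\varepsilon^{3/(2k)}$, the key and query matrices have already found their direction, while all $p$ singular values of $V$ are still of order $\varepsilon$. Taking $\delta=\delta_0$ shows that the exponent in Theorem 1 is sharp. For parity of $s\ge4$ bits, the plateau lasts $(T^*+o(1))\,\varepsilon^{-(4s-10)}$.

**Proof sketch.** The complete argument is in Appendix A.2.

*(1) Relaxation.* The readout $w$ approaches $H^{-1}g_k(M)$ at a rate comparable to $\varepsilon^4+|w|^{4/3}$. The key and query matrices barely move during this process.

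*(2) Tracking.* Afterwards $|w|\asymp q^{2k}$. The relaxation rate is then at least $cq^{8k/3}$, while the target changes at relative rate $q^{4k-2}$. Relaxation is the faster process precisely when $k>3/2$.

*(3) Direction.* Near $\omega_\infty$, deviations from (1) are amplified more slowly than $q^{1/2}$ grows. The approximation therefore survives until $q$ is a small constant.

The reversal does not occur at order one.

**Proposition 3 (No separation at order one).** Let $k=1$ and $\varepsilon\ll\delta\ll1$. For almost every non-degenerate $\bar\theta$, we have $t_\delta\asymp\varepsilon^{-3}$. At that time each of the five parameter blocks has norm $(1+o(1))\,\delta/\sqrt2$.

### 4.4 Key-Query Dynamics

By Theorem 2, rank collapse is decided by $\omega_\infty$. Let $\Pi_r$ be the projection onto the first $r$ coordinates, and define
$$\mathcal F_r=\Big\{(Q,\pm Q):\ QQ^\top=\frac{\Pi_r}{2r}\Big\}\subset\mathbb S .$$
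On $\mathcal F_r$, both matrices have exactly $r$ nonzero singular values, and these are equal.

**Theorem 3 (Failure of rank collapse).** Let $2\le r<p\le d$ and $\kappa>0$. There are a set of $O(rp)$ labeled words of length four and a nonempty open set of embeddings of their vocabulary in $\mathbb R^p$ with the following property. For each of these embeddings, the dataset has order two, satisfies Assumption 1, and
$$\mathbb P\big(\operatorname{dist}(\omega_\infty,\mathcal F_r)\le\kappa\big)\ge\pi .$$
Here $\pi>0$ depends only on $r,p,d$. If $p\ge42r$, one can take $\pi=1-e^{-p/200}$.

Combining Theorems 2 and 3 gives two statements about the exact gradient flow. Both hold at every scale $\varepsilon\ll\delta\ll1$.

- For $p=d$ and $r=d-1$, the matrices $W_Q$ and $W_K$ have $d-1$ nearly equal leading singular values with positive probability.
- For large $d$, $p=\lfloor d/36\rfloor$ and $r=\lfloor p/42\rfloor$, they have $\Omega(d)$ nearly equal leading singular values with probability $1-e^{-\Omega(d)}$.

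**Proof sketch.** The complete argument is in Appendix A.3.

*(1) Construction.* We combine three-bit parities, each with its own query token. This makes $\Psi$ close to a multiple of $P(M)^2$ for a chosen quadratic form $P$.

*(2) Landscape.* The flow of $P^2$ preserves the sign of $P$. We choose $P$ so that its second-order critical points of positive value form exactly $\mathcal F_r$.

*(3) Basin.* A weak term spread over many coordinates makes $P$ positive at a typical initialization. It creates no additional attractor of positive value.

The probability in Theorem 3 cannot be raised to one without a tie.

**Proposition 4 (Rank one is always optimal).** For every dataset of order $k\ge2$ satisfying Assumption 1, the maximum of $\Psi$ on $\mathbb S$ is attained at a pair of rank-one matrices. If it is attained at no pair of higher rank, then $Q_\infty$ and $K_\infty$ have rank one with positive probability.

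## 5 Discussion

### 5.1 Conclusion

Condensation followed by rank collapse is a feature of tasks of attention order zero. At order one the stages merge. From order two onward they are reversed, the plateau has length of order $\varepsilon^{-(4k-2)}$, and attention can emerge with nearly full rank. A task-independent extension of [1] must therefore allow either order of the stages and cannot assert rank collapse.

### 5.2 Limitations

We treat one layer, fixed embeddings and the identity activation. A nonlinear feed-forward layer may offer other ways to leave the origin. Theorem 2 stops at a small constant scale and says nothing about the final trained weights. We do not know whether its non-degeneracy condition can be removed.

In our examples, the vanishing of the low-order terms of $g$ follows from the labeled words and holds under every embedding. It is not generic among arbitrary real-valued datasets, and subsampling the words will usually destroy it.

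## A Theory Details

We use three published facts.

- **(F1)** Consider gradient ascent of a polynomial on a Euclidean space or a sphere. Every bounded trajectory converges to a critical point [18]. The initial points whose limit has a positive Hessian eigenvalue form a null set, by the center-stable manifold theorem (see [19]).
- **(F2)** Let $\Gamma$ be an $N\times p$ standard Gaussian matrix with $N\ge p$. Each of the events $\sigma_p(\Gamma)\le\sqrt N-\sqrt p-t$ and $\sigma_1(\Gamma)\ge\sqrt N+\sqrt p+t$ has probability at most $e^{-t^2/2}$ [20].
- **(F3)** For a real symmetric multilinear form on a Euclidean space, the maximum absolute value over unit vectors is attained with all arguments equal [21].

### A.1 Theory Details for Plateau and Blow-Up Dynamics

Write $e=\nabla_w\ell$ and $\gamma=\|\nabla_M\ell\|$. The gradient flow reads
$$\dot V=-e(Wb)^\top,\quad \dot W=-V^\top e\,b^\top,\quad \dot b=-W^\top V^\top e,\quad \dot Q=-(\nabla_M\ell)K,\quad \dot K=-(\nabla_M\ell)^\top Q. \tag{2}$$
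It exists for all time because $\mathcal L\ge0$. Note that $\|\dot z\|\le\gamma q$. For small $|w|$ and $q$, Taylor expansion of the exponential gives
$$e=Hw-g_k(M)+O\big(q^{2k+2}+q^2|w|+|w|^2\big), \tag{3}$$
$$\nabla_M\ell=-\nabla_M\langle w,g_k(M)\rangle+O\big(q^{2k}|w|+|w|^2\big),\qquad \gamma\le C|w|\big(q^{2k-2}+|w|\big). \tag{4}$$

#### Proof of Proposition 1

Let the embeddings be $a_0,a_1$, and put $\beta=a_1-a_0$. The two constant words give Assumption 1.

A word with $N$ ones and last symbol $j$ has attention output $a_0+\beta\,\phi(N/s,m_j)$, where
$$\phi(x,m)=\frac{x\exp m}{x\exp m+1-x},\qquad m_j=\frac{a_j^\top M\beta}{\sqrt d}.$$
Since $\partial_m\phi=\phi(1-\phi)$, the coefficient of $m^l$ in $\phi$ is a polynomial in $x$ of degree exactly $l+1$. With labels $(-1)^N$,
$$g(M)=2^{-s}\beta\sum_{j=0}^1(-1)^j\sum_{N'=0}^{s-1}(-1)^{N'}\binom{s-1}{N'}\phi\Big(\frac{N'+j}{s},m_j\Big).$$

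The inner sum is a finite difference of order $s-1$. It annihilates polynomials of degree below $s-1$. It sends a polynomial of degree $s-1$ to a nonzero multiple of its leading coefficient, independent of $j$. Hence $g_l\equiv0$ for $l<s-2$, and $g_{s-2}$ is a nonzero multiple of $\beta\,(m_0^{s-2}-m_1^{s-2})$. This polynomial is nonzero because $s\ge3$ and $m_0,m_1$ are independent linear forms in $M$. ∎

#### Proof of Theorem 1

Let $c_0\le1$. Consider times $t\le c_0\varepsilon^{2-4k}$ up to the first time at which $\|\theta\|=2L\varepsilon$. The constants below depend only on $L$ and the data.

By (3) and Young's inequality, $\langle w,e\rangle\ge c|w|^2-C\varepsilon^{4k}$. By (2), the quantity $N=\|V\|^2+\|W\|^2+|b|^2$ satisfies $\dot N=-6\langle w,e\rangle$. Therefore
$$N(t)+c\int_0^t|w|^2\le N(0)+Cc_0\varepsilon^2 .$$
In particular $\int_0^t|w|^2\le C\varepsilon^2$. By (4) and Cauchy–Schwarz,
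$$\int_0^t\gamma\le C\varepsilon^{2k-2}\sqrt{t\varepsilon^2}+C\varepsilon^2\le C\sqrt{c_0}+C\varepsilon^2 .$$

We also have $q(t)\le q(0)\exp\int_0^t\gamma$. For small $c_0$ and $\varepsilon$, these bounds give $\|\theta(t)\|^2\le2L^2\varepsilon^2$. The level $2L\varepsilon$ is therefore not reached by time $c_0\varepsilon^{2-4k}$. ∎

#### Proof of Proposition 2

The polynomial $\Psi$ is nonnegative and nonzero, so $\psi_0:=\Psi(\bar z/\|\bar z\|)>0$ almost surely. Write $\zeta=\rho\hat\omega$ with $\hat\omega\in\mathbb S$, and change time by $d\tau=\rho^{4k-2}d\bar t$. By Euler's identity,
$$\hat\omega'=X(\hat\omega),\qquad (\log\rho)'=4k\Psi(\hat\omega),\qquad X(a):=\nabla\Psi(a)-4k\Psi(a)\,a. \tag{5}$$

The first equation is gradient ascent on $\mathbb S$, so $\Psi(\hat\omega)\ge\psi_0$. Thus $\rho$ grows exponentially in $\tau$, and
$$T^*=\int_0^\infty\rho^{2-4k}\,d\tau<\infty .$$
The remaining claims follow from (F1). ∎

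### A.2 Theory Details for the Reversed Stages

**Lemma 1.** The initialization is non-degenerate with positive probability. If $d\ge36p$, the probability is at least $1-2e^{-d/32}$.

*Proof.* Definition 2 describes a nonempty open set, and $D_2$ is invertible almost surely.

Condition on $\bar V$, and let $U$ be its row space. The space $Y=(\bar W^\top U^\perp)^\perp$ has dimension $p$ almost surely. For $a\in U$, choose $a'\in U^\perp$, depending linearly on $a$, such that $\bar W^\top(a+a')$ is the orthogonal projection of $\bar W^\top a$ onto $Y$. Call this projection $\Gamma a$.

The restrictions of $\bar W^\top$ to $U$ and $U^\perp$ are independent. Hence $\Gamma$ is a $p\times p$ standard Gaussian matrix in orthonormal bases. Moreover,
$$(a+a')^\top D_1(a+a')=|\bar Va|^2-|\Gamma a|^2 .$$
So $D_1$ is positive definite on a $p$-dimensional subspace whenever $\sigma_p(\bar V)>\sigma_1(\Gamma)$. For $d\ge36p$, fact (F2) with $t=\sqrt d/4$ gives $\sigma_p(\bar V)>\frac7{12}\sqrt d>\sigma_1(\Gamma)$ with the stated probability. ∎

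Direct differentiation of (2) yields the conservation laws
$$V^\top V-WW^\top=\varepsilon^2D_1,\qquad W^\top W-bb^\top=\varepsilon^2D_2, \tag{6}$$
and the equation
$$\dot w=-\Theta e,\qquad \Theta=|Wb|^2I+V\big(|b|^2I+WW^\top\big)V^\top .$$
Here $\Theta=JJ^\top$, where $J$ is the Jacobian of $(V,W,b)\mapsto w$.

**Lemma 2.** Suppose that (6) holds with a non-degenerate initialization, and put $R=(\varepsilon^2+|b|^2)^{1/2}$. Then
$$cR^4I\preceq\Theta\preceq CR^4I,\qquad \|V\|\asymp R\asymp\varepsilon+|w|^{1/3},\qquad \|W\|\le CR,$$
and $\sigma_j(V)\asymp\varepsilon$ for $2\le j\le p$.

*Proof.* Taking traces in (6) shows that $\|V\|^2$ and $\|W\|^2$ both equal $|b|^2+O(\varepsilon^2)$. This gives the upper bounds on $\|V\|$, $\|W\|$ and $\Theta$.

From $V^\top V\succeq\varepsilon^2D_1$ we get $\sigma_p(V)\ge c\varepsilon$, and hence $\|V\|\asymp R$. Weyl's inequality applied to (6) gives first $\sigma_2(W)\le C\varepsilon$ and then $\sigma_2(V)\le C\varepsilon$.

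If $D_2\succ0$, then $WW^\top\succeq c\varepsilon^2I$, because $W$ is square. Otherwise $D_2$ has a negative eigenvalue, and testing (6) on its eigenvector gives $|b|\ge c\varepsilon$. In both cases $\Theta\succeq c\varepsilon^4I$. When $|b|\ge C\varepsilon$, we also have
$$|Wb|^2=|b|^4+\varepsilon^2b^\top D_2b\ge|b|^4/2 .$$
Together these prove $\Theta\succeq cR^4I$.

Finally, (6) gives
$$|w|^2=|W^\top Wb|^2+O(\varepsilon^2R^4)=|b|^6+O(\varepsilon^2R^4),$$
so $R\asymp\varepsilon+|w|^{1/3}$. ∎

#### Proof of Theorem 2

Fix a non-degenerate $\bar\theta$ for which $\psi_0>0$ and the conclusion of Proposition 2 holds. We will decrease $\delta_0$ finitely many times, and no constant depends on it. Define
$$\xi=w-H^{-1}g_k(M),\qquad |\xi|_H=(\xi^\top H\xi)^{1/2},\qquad \chi=|\xi|_H/q^{2k},\qquad \omega=z/q .$$

Suppose that $q\le\delta_0$ and $|w|\le q^2$. Then (3) reads $e=H\xi+O(q^2|\xi|+q^{2k+2})$. We also have $|\frac d{dt}g_k(M)|\le Cq^{2k}\gamma$ and
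$$\frac12\frac d{dt}|\xi|_H^2=-\langle H\xi,\Theta e\rangle-\Big\langle\xi,\frac d{dt}g_k(M)\Big\rangle .$$
For small $\delta_0$, Lemma 2 therefore gives, wherever $\xi\ne0$,
$$\frac d{dt}|\xi|_H\le-cR^4|\xi|_H+CR^4q^{2k+2}+Cq^{2k}\gamma. \tag{7}$$

**Step 1: relaxation.** Let $t_0=\varepsilon^{-4}\log^2(1/\varepsilon)$. Work on the largest initial subinterval of $[0,t_0]$ on which $q/q(0)\in[\frac12,2]$ and $|w|\le q^2$.

Since $k\ge2$, (4) gives $\gamma\le C\varepsilon^2|w|\le C\varepsilon^2(|\xi|+\varepsilon^{2k})$. Because $R\ge\varepsilon$, the last term of (7) is absorbed by the other two:
$$\frac d{dt}|\xi|_H\le-R^4\big(c|\xi|_H-C\varepsilon^{2k+2}\big).$$
Initially $|\xi|\le C\varepsilon^3$. It follows that
$$|\xi|\le C\varepsilon^3\exp(-c\varepsilon^4t)+C\varepsilon^{2k+2},\qquad |w|\le C\varepsilon^3,$$
$$\int\gamma\,dt\le C\varepsilon^2\big(\varepsilon^{-1}+\varepsilon^{2k}t_0\big)\le C\varepsilon .$$

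For small $\varepsilon$, both defining constraints hold strictly, so the subinterval is all of $[0,t_0]$. We conclude that
$$z(t_0)=\varepsilon\bar z+O(\varepsilon^2),\qquad \chi(t_0)=O(\varepsilon^2),\qquad \varepsilon^{4k-2}t_0\to0. \tag{8}$$

**Step 2: tracking.** Let $[t_0,t_1)$ be the maximal interval on which
$$q<\delta_0,\qquad \Psi(\omega)>\psi_0/2,\qquad \chi<q^{1/2}. \tag{9}$$
It is nonempty by (8).

Since $|H^{-1}g_k(M)|_H^2=2\Psi(\omega)q^{4k}$, we have $|w|\asymp q^{2k}$ on this interval. In particular (7) applies. Lemma 2 gives $R^4\ge cq^{8k/3}$. As $4k-2-8k/3\ge2/3$, estimate (4) gives
$$\gamma\le Cq^{4k-2}\le CR^4q^{2/3}.$$

Combining (7) with $|\dot q|\le\gamma q$, we obtain, wherever $\chi>0$,
$$\frac d{dt}\big(\chi-q^{1/2}\big)\le R^4\big(-c\chi+Cq^{2/3}\big).$$
For small $\delta_0$, the right side is negative when $\chi=q^{1/2}$. So the third condition in (9) does not fail at $t_1$.

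Substituting $w=H^{-1}g_k(M)+O(q^{2k+1/2})$ into (4) gives $\dot z=\nabla\Psi(z)+O(q^{4k-1/2})$. Change time by $d\tau=q^{4k-2}dt$, with $\tau=0$ at $t_0$. Then
$$\omega'=X(\omega)+O(q^{1/2}),\qquad (\log q)'=4k\Psi(\omega)+O(q^{1/2})\ge\mu:=k\psi_0. \tag{10}$$

**Step 3: direction.** Let $\Delta(\tau)=\|\omega(\tau)-\hat\omega(\tau)\|$, with $\hat\omega$ as in (5). We claim that
$$\Delta\le Cq^{1/2}. \tag{11}$$

On the tangent space at $\omega_\infty$, the derivative of $X$ is the Hessian of $\Psi|_{\mathbb S}$, which is negative semidefinite. Chords of $\mathbb S$ near $\omega_\infty$ are nearly tangent. Hence there is $\eta>0$ such that
$$\langle a-a',X(a)-X(a')\rangle\le\tfrac\mu4\|a-a'\|^2$$
for all $a,a'\in\mathbb S$ within distance $2\eta$ of $\omega_\infty$. Choose $\tau_1$ such that $\hat\omega(\tau)$ is within $\eta$ of $\omega_\infty$ for all $\tau\ge\tau_1$.

For $\tau\le\tau_1$, the claim follows from Grönwall's inequality, since $\Delta(0)=O(\varepsilon)$ and $q\ge c\varepsilon$ is increasing. For later times, as long as $\Delta\le\eta$, we have $\Delta'\le\frac\mu4\Delta+Cq^{1/2}$ almost everywhere. By (10),
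$$\big(\Delta q^{-1/2}\big)'\le-\tfrac\mu4\,\Delta q^{-1/2}+C .$$
Thus $\Delta q^{-1/2}$ stays bounded. For small $\delta_0$ this keeps $\Delta<\eta$, which proves (11).

It follows that $\Psi(\omega)\ge\Psi(\hat\omega)-C\delta_0^{1/2}\ge\frac34\psi_0$. The second condition in (9) therefore does not fail either. By (10), $q$ reaches $\delta_0$ in finite time, and $t_1=t_{\delta_0}$.

**Step 4: conclusions.** Let $\tau_\delta$ correspond to $t_\delta$. Since $(\log q)'$ is bounded and $\delta/\varepsilon\to\infty$, we have $\tau_\delta\to\infty$. Item 2 now follows from (11). Item 3 follows from Lemma 2 and $|w|\asymp\delta^{2k}$.

For fixed $\tau$, relations (5), (8), (10) and (11) give $q(\tau)/\varepsilon\to\rho(\tau)$. Also $q(\tau)/\varepsilon\ge c\exp(\mu\tau)$. By dominated convergence,
$$\varepsilon^{4k-2}(t_\delta-t_0)=\int_0^{\tau_\delta}(q/\varepsilon)^{2-4k}\,d\tau\longrightarrow T^* .$$
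Expanding the loss gives
$$\mathcal L=1-\Psi(z)+\tfrac12|\xi|_H^2+O(q^{4k+2})=1-q^{4k}\big(\Psi(\omega)+O(q)\big).$$
This proves item 1.

In the setting of item 4, we have $\varepsilon/R\to0$ and $|w|\asymp R^3$. Let $u$ be a top left singular vector of $V$. Since $\sigma_2(V)=O(\varepsilon)$, the component of $w=V(Wb)$ orthogonal to $u$ is $O(\varepsilon R^2)$. Hence
$$\frac{VV^\top}{\|V\|^2}=\frac{ww^\top}{|w|^2}+o(1).$$
Finally, (9) and item 2 give $w/\delta^{2k}\to H^{-1}g_k(Q_\infty K_\infty^\top)$. This limit is nonzero because $\Psi(\omega_\infty)>0$. ∎

#### Proof of Proposition 3

Here $\dot\theta=\nabla E(\theta)+O(\|\theta\|^5)$, where $E=\langle w,g_1(M)\rangle$ is linear in each of the five blocks.

**Step 1: the energy becomes positive.** Consider gradient ascent of $E$ from $\bar\theta$. It obeys (6) with $\varepsilon=1$, and the squared norm of each block has derivative $2E$. If $E\le0$ throughout, the trajectory is bounded and converges by (F1).

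We show that the Hessian of $E$ at such a limit is almost surely nonzero. Let $\Pi_Q$ and $\Pi_K$ project onto the orthogonal complements of
$$\{a:g_1(aa'^\top)=0\ \text{for all }a'\}\quad\text{and}\quad\{a':g_1(aa'^\top)=0\ \text{for all }a\},$$
respectively. Both projections are nonzero. The quantities $\|\Pi_QQ\|^2$ and $\|\Pi_KK\|^2$ each have derivative $2E$. Their difference is therefore conserved, and it is almost surely nonzero.

By Lemma 2, the Jacobian $J$ is surjective at the limit. If the mixed derivatives of $E$ in $(V,W,b)$ and $z$ all vanished there, then $g_1(\tilde QK^\top+Q\tilde K^\top)=0$ for all $\tilde Q,\tilde K$. This would force $\Pi_QQ=\Pi_KK=0$, contradicting the conservation law.

The Hessian is thus nonzero. It has zero diagonal, so it has a positive eigenvalue. By (F1), $E$ becomes positive in finite time for almost every non-degenerate $\bar\theta$.

**Step 2: escape.** By continuous dependence, the exact flow satisfies $\varrho:=\|\theta\|\asymp\varepsilon$ and $E(\theta/\varrho)\ge2c_1>0$ at some time $O(\varepsilon^{-3})$. From then on, in the time $d\tau=\varrho^3dt$,
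$$\big(E(\theta/\varrho)\big)'\ge-C\varrho,\qquad (\log\varrho)'=5E(\theta/\varrho)+O(\varrho).$$

While $E(\theta/\varrho)\ge c_1$ and $\varrho$ is small, $\varrho$ grows exponentially, so $\int\varrho\,d\tau\le C\varrho$. The bound $E(\theta/\varrho)\ge c_1$ therefore persists until $\varrho$ reaches a small constant. This takes time $\int\varrho^{-3}d\tau=O(\varepsilon^{-3})$. The matching lower bound follows from $\|\dot\theta\|\le C\varrho^4$.

The squared norm of each block has $t$-derivative $2E+O(\varrho^6)$. Any two of these squared norms therefore differ by $O(\varepsilon^2+\varrho^3)$, which proves the last claim. ∎

### A.3 Theory Details for Key-Query Dynamics

Let $m=p-r-1\ge0$. Write the first $r$ rows of $M$ as $[A\ \ B\ \ *]$, where $A$ is $r\times r$, $B$ is $r\times m$, and $*$ is the last column. Define
$$P(M)=(\operatorname{tr}A)^2+\operatorname{tr}(A^2)-\tfrac32\|A\|^2+\tfrac14\|B\|^2 .$$
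We also write $P(z)=P(QK^\top)$, which is homogeneous of degree four.

**Lemma 3 (Landscape).** The second-order critical points of $P|_{\mathbb S}$ with $P>0$ are exactly the points of $\mathcal F_r$. These are also exactly its global maximizers.

*Proof.* Let $z$ be a second-order critical point with $P>0$. Put $G=\nabla_MP$ and $\lambda=4P(z)$. Then
$$GK=\lambda Q,\qquad G^\top Q=\lambda K,\qquad \nabla_z^2P[\tilde z,\tilde z]\le\lambda\|\tilde z\|^2\quad\text{for all }\tilde z\perp z. \tag{12}$$

The two equations give $Q^\top Q=K^\top K$, so $\|Q\|^2=\|K\|^2=\frac12$. They also show that $Q$ vanishes outside its first $r$ rows, which we call $Q_1$, and that the last row of $K$ vanishes. Split the other rows of $K$ into $K_1$ and $K_2$, so that $A=Q_1K_1^\top$ and $B=Q_1K_2^\top$.

**Step 1: $B=0$.** With $Q$ fixed, $P$ is a quadratic form $\mathcal A(K_1)+\mathcal B(K_2)$ in $K$. By (12), $K$ is an eigenvector for its largest eigenvalue. We have $\mathcal B(\tilde K_2)\le\frac18\|\tilde K_2\|^2$ for every $\tilde K_2$, whereas
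$$\mathcal A(Q_1)=\|Q_1\|^4-\tfrac12\|Q_1Q_1^\top\|^2\ge\tfrac14\|Q_1\|^2 .$$
The largest eigenvalue thus exceeds every eigenvalue of $\mathcal B$. Hence $K_2=0$.

**Step 2: $\sigma_1(G)\le\lambda$.** Since $r<d$ and $Q^\top Q=K^\top K$, there is a unit vector $f$ with $Qf=Kf=0$. For unit vectors $a,a'$, take $\tilde z=(af^\top,a'f^\top)\perp z$. Along $z+t\tilde z$, the product $M$ changes by $t^2aa'^\top$. So (12) gives $a^\top Ga'\le\lambda$.

**Step 3: equality.** The upper left $r\times r$ block of $G$ is $2(\operatorname{tr}A)I+2A^\top-3A$. Its trace is $(2r-1)\operatorname{tr}A$. Using Step 2, together with $\operatorname{tr}(A^2)\le\|A\|^2$ and $(\operatorname{tr}A)^2\le r\|A\|^2$, we find
$$\Big(2-\frac1r\Big)|\operatorname{tr}A|\le\lambda\le4(\operatorname{tr}A)^2-2\|A\|^2\le2\Big(2-\frac1r\Big)(\operatorname{tr}A)^2 .$$

As $\lambda>0$, this gives $|\operatorname{tr}A|\ge\frac12$. On the other hand, $|\operatorname{tr}A|=|\langle Q_1,K_1\rangle|\le\frac12$. All the inequalities are therefore equalities. Hence $K=\pm Q$ and $A=\pm I/(2r)$, that is, $z\in\mathcal F_r$.

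Finally, $P$ is constant and positive on $\mathcal F_r$. Every global maximizer is a second-order critical point of positive value, so it lies in $\mathcal F_r$. Thus $\mathcal F_r$ is the set of global maximizers. ∎

**Lemma 4 (Basin).** The probability $\pi_0=\mathbb P(P(\bar z)>0)$ is positive. If $p\ge42r$, then $\pi_0>1-e^{-p/200}$.

*Proof.* The set $\{P>0\}$ is open and nonempty, which gives the first claim.

For the second, note that $P\ge\frac14(\|B\|^2-10\|A\|^2)$. Given $\bar Q_1$, the columns of $[A\ \ B]$ are independent with law $\mathcal N(0,\bar Q_1\bar Q_1^\top)$. Diagonalizing this covariance gives
$$\|B\|^2-10\|A\|^2=\sum_{i=1}^r\lambda_i(Y_i-10Z_i).$$
Here $\lambda_i>0$, and $Y_i,Z_i$ are independent chi-square variables with $m$ and $r$ degrees of freedom.

Apply Markov's inequality to $\exp((10Z_i-Y_i)/40)$ and take a union bound. Since $r\le p/42$ and $m\ge0.96p$,
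$$1-\pi_0\le r\,2^{r/2}\,1.05^{-m/2}\le\exp(0.72r-0.024m)<e^{-p/200}.\qquad∎$$

#### Proof of Theorem 3

**Step 1: a signed sum of squares.** Let $\mathbf e_i$ denote the standard basis vectors. For $i<l\le r$,
$$\frac12\sum_\pm\big((\mathbf e_i\pm \mathbf e_l)^\top M(\mathbf e_i\pm \mathbf e_l)\big)^2=(A_{ii}+A_{ll})^2+(A_{il}+A_{li})^2 .$$
Summing over $i<l$ gives $(\operatorname{tr}A)^2+\operatorname{tr}(A^2)$ plus a linear combination of squared entries of $A$. Consequently,
$$P(M)=\sum_{j=1}^N\iota_j\,(x_j^\top M\alpha_j)^2,\qquad \iota_j=\pm1,\qquad N=O(rp).$$
Here $x_j\in\mathbb R^r$, and the vectors $\alpha_j$ span $\mathbb R^{p-1}$.

**Step 2: the words.** The vocabulary consists of symbols $\mathsf x_j,\mathsf a_j^+,\mathsf a_j^-$ for $j\le N$, and two markers $\mathsf c^+,\mathsf c^-$. For each $j$ and each $\nu\in\{\pm1\}^3$, include the word
$$\big(\mathsf a_j^{\nu_1},\ \mathsf a_j^{\nu_2},\ \mathsf c^{\nu_3},\ \mathsf x_j\big)\quad\text{with label}\quad\iota_j\nu_1\nu_2\nu_3 .$$
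Any embedding can be written as
$$\mathsf x_j\mapsto\tilde x_j,\qquad \mathsf a_j^\pm\mapsto a_j^0\pm\tilde\alpha_j,\qquad \mathsf c^\pm\mapsto c^0\pm\beta .$$

Let $t_1,\dots,t_4$ be the inner products of a vector $u$ with the four tokens of a word. The attention output is the $u$-gradient of $\log\sum_l\exp t_l$, evaluated at $u=M^\top\tilde x_j/\sqrt d$.

Averaging against $\nu_1\nu_2\nu_3$ removes every Taylor monomial of $\log\sum_l\exp t_l$ that omits one of $t_1,t_2,t_3$. The only surviving monomial of degree at most three is $t_1t_2t_3$, with coefficient $2/4^3$. Its signed average is $\langle\tilde\alpha_j,u\rangle^2\langle\beta,u\rangle$. Hence, for every embedding, $g_0=0$, $g_1\equiv0$, and
$$g_2(M)=\frac1{32dN}\sum_j\iota_j\Big[(\tilde x_j^\top M\tilde\alpha_j)^2\beta+2(\tilde x_j^\top M\tilde\alpha_j)(\tilde x_j^\top M\beta)\,\tilde\alpha_j\Big]. \tag{13}$$

**Step 3: a reference embedding.** Take $\tilde x_j=x_j$, $\tilde\alpha_j=\alpha_j$, $a_j^0=c^0=0$ and $\beta=\eta\mathbf e_p$ with $\eta>0$. On $\mathbb R^{p-1}\oplus\mathbb R$,
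$$H=\Big(\frac1{16N}\sum_j\big(x_jx_j^\top+2\alpha_j\alpha_j^\top\big)\Big)\oplus\frac{\eta^2}{16}\succ0 .$$
Substituting into (13) gives
$$\Psi=\Psi_0+\eta^2\Psi_1,\qquad \Psi_0=\frac{8}{(32dN)^2}\,P^2,$$
where the polynomial $\Psi_1$ does not depend on $\eta$.

The coefficients of $\Psi$ depend continuously on the embedding wherever $H\succ0$. So for every $C^2(\mathbb S)$-neighborhood of $\Psi_0$, there is a nonempty open set of embeddings that have order two, satisfy Assumption 1, and place $\Psi$ in that neighborhood.

**Step 4: trapping.** Fix $0<\pi<\pi_0$. When $p\ge42r$, Lemma 4 allows $\pi=1-e^{-p/200}$. By Lemma 3 and compactness, there are levels
$$0<P_0<P_1<P_2<\max_{\mathbb S}P$$
such that the subset $\{P\ge P_0\}$ of $\mathbb S$ lies within distance $\kappa$ of $\mathcal F_r$.

Gradient ascent of $\Psi_0$ on $\mathbb S$ preserves $\{P>0\}$. On that set, $\Psi_0$ and $P$ have the same second-order critical points. By (F1) and Lemma 3, almost every trajectory starting there converges to $\mathcal F_r$. Hence there is a time $\tau_*$ at which $P>P_2$ for a set of initial points of probability at least $\pi$.

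Now take $\Psi$ close enough to $\Psi_0$ in $C^2(\mathbb S)$. By continuous dependence, the $\Psi$-trajectories from the same initial points satisfy $P>P_1$ at time $\tau_*$. We may also require
$$\min_{\{P\ge P_1\}}\Psi>\max_{\{P=P_0\}}\Psi ,$$
since this holds for $\Psi_0$. As $\Psi$ increases along its own flow, these trajectories never reach $\{P=P_0\}$ after $\tau_*$. Their limits therefore lie within $\kappa$ of $\mathcal F_r$. Step 3 supplies the required open set of embeddings. ∎

#### Proof of Proposition 4

Each $h_i$ depends on $M$ only through $M^\top x_{is}$. Hence
$$H^{-1/2}g_k(M)=\sum_iC_i(M^\top x_{is},\dots,M^\top x_{is})$$
for symmetric $k$-linear maps $C_i$ with values in $\mathbb R^p$. For a unit vector $u$, define
$$T_u(a_1,\dots,a_k;a_1',\dots,a_k')=\sum_i\big\langle u,C_i(a_1',\dots,a_k')\big\rangle\prod_{l=1}^k\langle a_l,x_{is}\rangle .$$

This form is symmetric in each of its two groups of arguments. Applying (F3) to one group and then to the other shows that, on unit vectors,
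$$|T_u|\le\Lambda:=\max_{|a|=|a'|=1}\big|H^{-1/2}g_k(aa'^\top)\big| .$$

Insert the singular value decomposition of $M$ and expand by multilinearity. For $z\in\mathbb S$, this gives
$$\big|H^{-1/2}g_k(M)\big|\le\Lambda\Big(\sum_l\sigma_l(M)\Big)^k\le\Lambda\big(\|Q\|\,\|K\|\big)^k\le2^{-k}\Lambda .$$
Equality holds at $Q=af^\top/\sqrt2$ and $K=a'f^\top/\sqrt2$, where $(a,a')$ attains $\Lambda$ and $|f|=1$. This proves the first claim.

A polynomial has finitely many critical values on $\mathbb S$. So every trajectory of (5) that starts with $\Psi$ close enough to its maximum converges to a global maximizer. Such starting points have positive probability, which proves the second claim. ∎
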